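\documentclass[conference,onecolumn]{ieeeconf}
\usepackage[noadjust,sort,compress]{cite}
\usepackage{amsmath,amssymb,amsfonts,mathtools}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Acl}{\mathcal{A}_{cl}}
\DeclareMathOperator{\spec}{spec}

\begin{document}
\title{Realization of Graphexons by Expander Graphs\\ with Optimal Spectral Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper solves an inverse problem for graphexon limits of sparse networks. Consider a graphexon generated by a symmetric family of $K\ge3$ measure-preserving homeomorphisms of a compact, non-atomic probability space with arbitrarily fine equal-measure partitions. Let $\lambda_-$ and $\lambda_+$ be the spectral edges of its averaging operator on zero-mean functions, and let $\rho_K=2\sqrt{K-1}/K$. We prove that the graphexon is a uniform limit of $K$-regular Schreier graphs whose second eigenvalue tends to $\lambda_+$ and whose least eigenvalue tends to $\min\{\lambda_-,-\rho_K\}$. Hence the spectral gap of the limit is always attained, with no increase in degree. If $\lambda_+<1$, a second sequence, which converges in mean, has second eigenvalue strictly below $\lambda_+$ at every stage. In particular, a bipartite graphexon of this class is a limit of bipartite Ramanujan multigraphs if and only if it is itself Ramanujan. When $\lambda_-\le-\rho_K$ and the Riccati discriminant is positive, it follows that the Turing-type thresholds of the linear-quadratic graphexon mean field game are exactly the best thresholds that approximating networks can achieve asymptotically.
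\end{abstract}

\section{Introduction}

Graphon Mean Field Game (MFG) theory \cite{CH} replaces a large dense network by an integral operator. Two facts support this step: every graphon is a limit of finite graphs, and the spectra converge along every convergent sequence \cite{Lov}. A stability threshold computed from a graphon therefore describes actual networks.

For networks of bounded degree, Zhang and Caines \cite{ZC} work with graphexon limits. They show that a Lipschitz-embedded sequence of Schreier expanders has a subsequential limit generated by finitely many measure-preserving maps, and that the averaging operator $\G$ of this limit has a spectral gap. They then express the Turing-type instability thresholds of a linear-quadratic MFG through the spectral edges of $\G$. The operator convergence is only strong, so the finite networks may have unstable modes that are absent from the limit. This raises two questions. Which graphexons are limits of expanders? Are the thresholds of a given graphexon approached by any sequence of finite networks?

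Earlier results control either the limit or the sharp spectrum. Lax \cite{Lax} approximated measure-preserving maps by permutations, and finite approximations of measure-preserving free group actions were obtained in \cite{Bow03,Kec}, without sharp spectral bounds. Closest to our question, Vigolo \cite{Vig} obtained expanders from sufficiently regular actions with a spectral gap. His construction enlarges the degree and retains the gap only up to constants. On the spectral side, random regular graphs and random lifts are almost optimal \cite{Fri,BC}. Exact Ramanujan graphs are known in every degree, both bipartite \cite{MSS,HPS} and nonbipartite \cite{HMY,OAI}, and the limit points of the second eigenvalue are known \cite{AW}. These constructions do not allow an arbitrary measure-preserving system to be prescribed as the limit. Measure-preserving systems that satisfy the Ramanujan bound are studied in \cite{BSV,JT} under the name of Ramanujan graphings.

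The main contribution of this paper is to prescribe the limit and attain its spectral gap at the same time. The graphexon is generated by $K\ge3$ measure-preserving homeomorphisms as in Assumption \ref{assm:main}, and no algebraic structure or smoothness is required. Write $\lambda_\pm$ for its nontrivial spectral edges and $\rho_K$ for the Ramanujan bound.
\begin{itemize}
\item Theorem \ref{thm:two} gives uniformly convergent $K$-regular graphs whose extreme nontrivial eigenvalues tend to $\lambda_+$ and $\min\{\lambda_-,-\rho_K\}$. This yields a converse to the limit theorem of \cite{ZC}, up to a change of metric.
\item Theorem \ref{thm:exact} removes the error term at the upper edge when $\lambda_+<1$, with convergence in mean. It characterizes the limits of bipartite Ramanujan multigraphs among bipartite graphexons.
\item Theorem \ref{thm:game} shows that the stability exponent of the graphexon game is the best asymptotic exponent of the finite-network games, provided that $\lambda_-\le-\rho_K$ and the Riccati discriminant is positive.
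\end{itemize}

The natural approach is to partition the space, record the transition probabilities between cells, and sample a graph with these statistics, as with Markov models of free group actions \cite{Bow10}. However, the outliers of such a graph are governed by a non-backtracking operator (compare \cite{BLM}). This operator is not normal, so compressing it to step functions gives no control of its spectrum. We instead average the discretization over many scales, chosen so that the averaging almost commutes with the dynamics in operator norm. The non-backtracking spectrum can then only move toward the origin, up to a small error.

Section \ref{sec:setting} fixes the setting, and Section \ref{sec:markov} constructs the multiscale Markov models. Sections \ref{sec:lifts} and \ref{sec:exact} convert these models into graphs, by random lifts and by interlacing families. Section \ref{sec:mfg} treats the mean field game, and Section \ref{sec:conclusion} concludes.

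\section{Embedded Schreier Graphs and Graphexon Limits}\label{sec:setting}

Let $S$ be a set of $K\ge3$ labels with an involution $s\mapsto\bar s$, which may have fixed points. Put
\[
q\triangleq K-1,\qquad \rho_K\triangleq 2\sqrt q/K,\qquad \Lambda\triangleq\langle S\mid s\bar s=e\rangle .
\]
The Cayley graph of $\Lambda$ is the $K$-regular tree. By Kesten's theorem \cite{Kes}, the spectrum of its normalized adjacency operator is $[-\rho_K,\rho_K]$, which is also the support of its spectral measure $\mu_K$. We write $[n]=\{1,\dots,n\}$. The mesh of a partition is the largest diameter of a cell.

\begin{assumption}\label{assm:main}
$(X,d)$ is a compact metric space with a non-atomic Borel probability measure $\nu$. It has finite Borel partitions into cells of equal measure with arbitrarily small mesh. The maps $\sigma_s$, $s\in S$, are $\nu$-preserving homeomorphisms of $X$ with $\sigma_{\bar s}=\sigma_s^{-1}$.
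\end{assumption}

This assumption is in force throughout. It holds for every limit with $K\ge3$ generators constructed in \cite[Sec.~III]{ZC}. With $U_sf\triangleq f\circ\sigma_s$, the graphexon and its operator are
\[
\mathbf W(dx,dy)\triangleq\frac1K\sum_{s}\nu(dx)\delta_{\sigma_s(x)}(dy),\qquad \G\triangleq\frac1K\sum_sU_s .
\]
Let $\Sigma_0$ be the spectrum of the self-adjoint operator $\G$ on the zero-mean subspace $L^2_0(X,\nu)$, and define
\[
\lambda_+\triangleq\max\Sigma_0,\qquad\lambda_-\triangleq\min\Sigma_0,\qquad\hat\lambda_-\triangleq\min\{\lambda_-,-\rho_K\}.
\]

A \emph{Schreier graph} $G_N$ is a finite set $V_N$ with permutations $\sigma_{N,s}$ satisfying $\sigma_{N,\bar s}=\sigma_{N,s}^{-1}$. It is $K$-regular, with loops and multiple edges allowed. Its normalized adjacency operator is $O_Nf=K^{-1}\sum_sf\circ\sigma_{N,s}$. The eigenvalues on the zero-mean subspace $\ell^2_0(V_N)$ are called \emph{nontrivial}, and the extreme ones are denoted by $\lambda_2(O_N)$ and $\lambda_{\min}(O_N)$. An \emph{embedding} consists of an equal-measure partition $\{Q_v\}_{v\in V_N}$ of $X$, of mesh $\delta_N$, and points $\iota_N(v)\in Q_v$.

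\begin{definition}\label{def:conv}
Embedded Schreier graphs \emph{converge} (in mean) to the graphexon if $\delta_N\to0$ and the average of
\[
d\bigl(\iota_N(\sigma_{N,s}v),\sigma_s(\iota_N(v))\bigr)
\]
over $(v,s)\in V_N\times S$ tends to zero. They converge \emph{uniformly} if the maximum also tends to zero.
\end{definition}

Let $P_N$ take cell averages and let $E_N$ extend vectors to step functions, where $\ell^2(V_N)$ carries the normalized inner product. Convergence implies that $\G_N\triangleq E_NO_NP_N\to\G$ strongly. For continuous functions this follows from uniform continuity, and it extends to $L^2$ because all the operators are contractions. Likewise, the empirical edge measures converge weakly to $\mathbf W$. These are the two modes of convergence established in \cite{ZC}.

\begin{lemma}\label{lem:lower}
Along any convergent sequence, each point of $\Sigma_0$ is a limit of nontrivial eigenvalues of $O_N$. Moreover, $\lambda_+\ge\rho_K$.
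\end{lemma}

\begin{proof}
For a unit vector $f\in L^2_0$ we have $P_Nf\in\ell^2_0$, $\|P_Nf\|\to1$, and $\|(O_N-\lambda)P_Nf\|\to\|(\G-\lambda)f\|$. Applying this to approximate eigenfunctions proves the first claim.

The second is the Alon--Boppana bound. Expand $(I+\G)^k$ into words and keep those that are trivial in $\Lambda$. For every Borel set $Q$,
\[
\nu(Q)\int(1+\lambda)^k\,d\mu_K\le\langle(I+\G)^k\mathbb I_Q,\mathbb I_Q\rangle\le2^k\nu(Q)^2+(1+\lambda_+)^k\nu(Q).
\]
Divide by $\nu(Q)$ and let $\nu(Q)\to0$. Then take $k$th roots and let $k\to\infty$.
\end{proof}

\section{Multiscale Markov Models and Non-Backtracking Spectra}\label{sec:markov}

For operators $T=(T_s)_{s\in S}$ on a complex Hilbert space $\mathcal H$, define the \emph{non-backtracking operator} on $\mathcal H^S$ by
\[
[B(T)f]_s\triangleq T_s\sum_{t\ne\bar s}f_t .
\]
We use the following form of the Ihara--Bass identity \cite{Bass}.

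\begin{lemma}\label{lem:ihara}
Let the $T_s$ be unitary with $T_{\bar s}=T_s^*$, and let $A=\sum_sT_s$. For $z\ne\pm1$, the operator $z-B(T)$ is invertible if and only if $z^2-zA+q$ is invertible.
\end{lemma}

\begin{proof}
Put $[\tau f]_s=T_sf_{\bar s}$ and $\partial f=\sum_sf_s$. Then $\tau^2=I$, $\partial\partial^*=K$, $\partial\tau\partial^*=A$, and $z-B(T)=(z+\tau)-\tau\partial^*\partial$. Since $(z+\tau)^{-1}=(z-\tau)/(z^2-1)$, invertibility of $z-B(T)$ is equivalent to that of
\[
I-\partial(z+\tau)^{-1}\tau\partial^*=(z^2-zA+q)/(z^2-1).\qedhere
\]
\end{proof}

Define $z_+\ge\sqrt q$ and $z_-\le-\sqrt q$ by $z_++q/z_+=K\lambda_+$ and $z_-+q/z_-=K\hat\lambda_-$, and set
\[
\Omega\triangleq\{z\in\mathbb C:|z|\le\sqrt q\}\cup[z_-,z_+].
\]
A superscript $0$ will denote restriction to zero-mean functions. Lemma \ref{lem:ihara} and the shape of $\Omega$ give
\begin{equation}\label{eq:star}
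\spec B(U^0)\subset\Omega,\qquad t\Omega\subset\Omega\quad(0\le t\le1).
\end{equation}

\begin{definition}
A \emph{Markov model} on $[M]$ is a family $T=(T_s)_{s\in S}$ of doubly stochastic $M\times M$ matrices with $T_{\bar s}=T_s^\top$.
\end{definition}

The next proof uses the construction of quasicentral approximate units due to Arveson \cite{Arv} and Akemann and Pedersen \cite{AP}. That construction only takes convex combinations, so it preserves the Markov property.

\begin{proposition}\label{prop:markov}
For every $\varepsilon>0$ there are an equal-measure partition $Q_1,\dots,Q_M$ with $M\ge2$ and mesh below $\varepsilon$, and a Markov model $T$ on $[M]$, such that:
\begin{enumerate}
\item if $T_s(i,j)>0$, then $d(\sigma_s(x),y)<\varepsilon$ for all $x\in Q_i$ and $y\in Q_j$;
\item every eigenvalue of $B(T^0)$ lies within $\varepsilon$ of $\Omega$.
\end{enumerate}
\end{proposition}

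\begin{proof}
Step 1. Let $\mathsf E_n$ be the conditional expectations for a sequence of equal-measure partitions with vanishing mesh. They have finite rank and converge strongly to $I$. The commutators $[\mathsf E_n,U_s]$ are therefore compact, uniformly bounded, and strongly null. The dual of the space of compact operators is the trace class, so these commutators tend to zero weakly in that space. By Mazur's lemma, applied to the $K$ commutators jointly, there are finite convex combinations $h_n$ of $\{\mathsf E_m:m\ge n\}$ with
\begin{equation}\label{eq:central}
\max_s\|h_nU_s-U_sh_n\|\to0 .
\end{equation}
Since $h_n$ has finite rank, there is $m(n)\ge n$ with $\|\mathsf E_{m(n)}h_n-h_n\|\le1/n$. Replace $h_n$ by $\mathsf E_{m(n)}h_n\mathsf E_{m(n)}$. Then \eqref{eq:central} still holds and $0\le h_n\le I$. Moreover, $h_n$ fixes constants and preserves nonnegative functions.

Step 2. Let $T_s$ be the matrix of $h_nU_sh_n$ on the step functions of partition $m(n)$. It is nonnegative, fixes constants, and satisfies $T_{\bar s}=T_s^\top$. Thus $T$ is a Markov model, and $M\to\infty$ with $n$ because $L^2$ is infinite dimensional.

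Let $\delta$ bound the meshes of all partitions of index at least $n$. Then $h_n$ enlarges supports by at most $3\delta$. If
\[
T_s(i,j)=M\langle U_sh_n\mathbb I_{Q_j},h_n\mathbb I_{Q_i}\rangle>0,
\]
some point within $3\delta$ of $Q_i$ is mapped by $\sigma_s$ to within $3\delta$ of $Q_j$. Uniform continuity gives the first claim for large $n$.

Step 3. Write $B=B(U^0)$ and let $h_n$ act coordinatewise on $(L^2_0)^S$. Then $B(T^0)$ is a restriction of $B_n\triangleq h_nBh_n$. Consider the $C^*$-algebra of bounded operator sequences modulo sequences tending to zero in norm. By \eqref{eq:central}, the class $h$ of $(h_n)$ commutes with the constant sequence $B$. Hence, by \eqref{eq:star},
\[
\spec(hBh)=\spec(h^2B)\subset\spec(h^2)\cdot\spec(B)\subset\Omega .
\]
For $z\notin\Omega$, invertibility of $z-hBh$ gives $c>0$ such that $\|(z-B_n)f\|\ge c\|f\|$ for all $f$ and all large $n$. So eigenvalues of $B_n$ cannot accumulate at $z$ as $n\to\infty$. They are uniformly bounded, and the second claim follows for large $n$.
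\end{proof}

\section{Graph Construction by Biased Random Lifts}\label{sec:lifts}

Two known results are needed. For even $n$, let $\pi_s$ be a uniform permutation of $[n]$ if $s\ne\bar s$, and a uniform perfect matching if $s=\bar s$. These are independent subject to $\pi_{\bar s}=\pi_s^{-1}$. We also write $\pi_s$ for the operator $f\mapsto f\circ\pi_s$. Let $\mathsf r_s$ be the generators in the regular representation of $\Lambda$.

\begin{lemma}[{Bordenave and Collins \cite[Thms.~2 and 3]{BC}}]\label{lem:BC}
For each fixed noncommutative polynomial $P$ with matrix coefficients, $\|P(\pi^0)\|\to\|P(\mathsf r)\|$ in probability. Also, $\spec\sum_s\pi_s^0$ converges in probability to $[-2\sqrt q,2\sqrt q]$ in the Hausdorff distance.
\end{lemma}

For a random matrix $Z$, write $\|Z\|_p\triangleq(\E\|Z\|^p)^{1/p}$. Symmetrization and the noncommutative Khintchine inequality give the following bound.

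\begin{lemma}[\cite{LP,Tro}]\label{lem:NCK}
Let $Z_e$ be independent centered $D\times D$ random matrices such that $\|\sum Z_eZ_e^*\|\le\varsigma^2$ and $\|\sum Z_e^*Z_e\|\le\varsigma^2$ almost surely. Then $\|\sum Z_e\|_p\le C\sqrt{p+\log D}\,\varsigma$ for $p\ge1$, where $C$ is absolute.
\end{lemma}

We realize a Markov model as a lift of a large random graph, using edge permutations with mean $T_s$. Unbiased two-fold lifts of graphs with well-separated short cycles were analyzed in \cite{MOP}, and this separation condition goes back to \cite{Fri}. Here the bias may produce outliers, which have to be located.

\begin{proposition}\label{prop:lift}
Let $T$ be a Markov model on $[M]$, $M\ge2$, and let $\varepsilon>0$. For every large even $n$ there is a Schreier graph on $[n]\times[M]$, with unnormalized adjacency matrix $A$, such that:
\begin{enumerate}
\item each $s$-edge from $(y,i)$ to $(y',j)$ satisfies $T_s(i,j)>0$;
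\item $A$ has an eigenvalue at most $-2\sqrt q+\varepsilon$;
\item each nontrivial eigenvalue $x$ of $A$ with $|x|>2\sqrt q+\varepsilon$ equals $z+q/z$ for a real $z$ with $|z|>\sqrt q$ and $\operatorname{dist}(z,\spec B(T^0))<\varepsilon$.
\end{enumerate}
\end{proposition}

\begin{proof}
Constants below may depend on $K$, $T$ and $\varepsilon$, but not on $n$.

\emph{Step 1. A test polynomial and a base graph.}
Let $B_\star=B(T^0\otimes\mathsf r)$. The norms of the blocks of $B_\star^m$ are dominated by the entries of $B(\mathsf r)^m$. By Lemma \ref{lem:ihara} and Kesten's theorem, $B_\star$ therefore has spectral radius at most $\sqrt q$. Fix $m$ so large that
\[
\phi(z)\triangleq\Bigl(\frac z{\sqrt q+\varepsilon/2}\Bigr)^m\det\bigl(z-B(T^0)\bigr)
\]
satisfies $\|\phi(B_\star)\|<1$, $|\phi|\le1$ on $\{|z|\le\sqrt q\}$, and
\begin{equation}\label{eq:phi}
|\phi(z)|\ge2\quad\text{if }|z|\ge\sqrt q+\varepsilon\text{ and }\operatorname{dist}(z,\spec B(T^0))\ge\varepsilon .
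\end{equation}
By the Cayley--Hamilton theorem, $\phi(B(T^0))=0$. By Cauchy's estimate,
\begin{equation}\label{eq:cauchy}
\text{the coefficient of $z^j$ in any power of $\phi$ has modulus at most }q^{-j/2}.
\end{equation}

Put $\ell=\lfloor\sqrt{\log n}\rfloor$ and $L=\ell\deg\phi$. With probability tending to one, the Schreier graph $H$ of $(\pi_s)$ has the following properties.
\begin{itemize}
\item[(H1)] $\|\phi(B(T^0\otimes\pi))\|\le1$, and the nontrivial adjacency spectrum of $H$ is within Hausdorff distance $\varepsilon$ of $[-2\sqrt q,2\sqrt q]$.
\item[(H2)] Each connected subgraph with at most $10L$ edges contains at most one cycle.
\end{itemize}
Property (H1) follows from Lemma \ref{lem:BC} and the decomposition $B(T^0\otimes\pi)=B(T^0)\oplus B(T^0\otimes\pi^0)$. A subgraph violating (H2) has $k\le10L$ edges and at most $k-1$ vertices. There are $e^{O(L\log L)}=n^{o(1)}$ labelled shapes of this kind, and each has at most $n^{k-1}(n-2k)^{-k}=O(1/n)$ copies in expectation. Fix $H$ satisfying both properties.

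\emph{Step 2. The lift.}
An oriented edge $e=(y,s)$ of $H$ runs from $y$ to $\pi_sy$, and its reverse is $\bar e=(\pi_sy,\bar s)\neq e$. By the Birkhoff--von Neumann theorem there are random permutations $g_e$ of $[M]$ with $\mathbb P(g_e(i)=j)=T_s(i,j)$. Choose them independently over unoriented edges, with $g_{\bar e}=g_e^{-1}$. The maps
\[
(y,i)\mapsto(\pi_sy,g_{(y,s)}(i))
\]
define a Schreier graph that covers $H$. It satisfies the first two claims.

Let $\mathcal H$ be the zero-mean subspace of $\mathbb C^M$. A \emph{weight} $v$ assigns an operator $v_e$ on $\mathcal H$ to each oriented edge, with $v_{\bar e}=v_e^*$. Write $e\to e'$ if $e'\ne\bar e$ starts where $e$ ends. On $\mathcal H$-valued functions of oriented edges, put
\[
[\mathcal Nf](e)=\sum_{e\to e'}f(e'),\qquad[D_vf](e)=v_ef(e),\qquad B_v=D_v\mathcal N,
\]
and let $\jmath_e$ be the inclusion of $\mathcal H$ as the coordinate $e$. The $(e,e')$ block of $B_{v^1}\cdots B_{v^j}$ is
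\begin{equation}\label{eq:paths}
\sum_{e=e_1\to\cdots\to e_j\to e'}v^1_{e_1}\cdots v^j_{e_j}.
\end{equation}
Each block row and each block column involves $q^j$ paths.

Define $w_ef=f\circ g_e$. Then $B_w$ is the non-backtracking operator of the lift on functions with zero mean in each fiber, and $B_{\E w}=B(T^0\otimes\pi)$. We will show that
\begin{equation}\label{eq:goal}
\E\|\phi(B_w)^\ell\|\le e^{o(\ell)}.
\end{equation}

\emph{Step 3. Short cycles.}
By (H2), distinct cycles of length at most $2L$ are at distance greater than $6L$. Let $F$ contain one edge of each such cycle, in both orientations. Then $H-F$ has girth greater than $2L$. If $j\le L$ and the weights in \eqref{eq:paths} vanish on $F$, each block has at most one nonzero term, and that term uses distinct unoriented edges. Consequently,
\begin{equation}\label{eq:rows}
\text{each block row or column has norm at most }q^{j/2}\prod_{i=1}^j\max_e\|v^i_e\|.
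\end{equation}

Let $v$ be a weight with $\|v_e\|\le1$, and let $v^F$ be obtained by setting it to zero on $F$. For $j\le L$,
\[
B_v^j-B_{v^F}^j=\sum_{i<j}\sum_{f\in F}(B_{v^F}^i\jmath_f)(\jmath_f^*B_v^{j-i}).
\]
The first factor has norm at most $q^{i/2}$. For the second, any two paths of length at most $L$ starting with $f$ lie, together with the short cycle through $f$, in a unicyclic subgraph. In such a subgraph, a non-backtracking path starting with $f$ follows the cycle and never returns after leaving it. It is thus determined by its length and endpoint, and the second factor has norm at most $q^{(j-i)/2}$. Terms from different cycles occupy disjoint rows and disjoint columns. Hence $\|B_v^j-B_{v^F}^j\|\le2jq^{j/2}$, and \eqref{eq:cauchy} gives
\begin{equation}\label{eq:delete}
\|\phi(B_v)^k-\phi(B_{v^F})^k\|\le2L^2\qquad(k\le\ell).
\end{equation}
Put $\bar B=B_{\E w^F}$ and $\bar\Phi=\phi(\bar B)$. By (H1) and \eqref{eq:delete}, $\|\bar\Phi^k\|\le3L^2$ for $k\le\ell$.

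\emph{Step 4. A recursion in the exponent.}
Let $\delta=1/(2L^2)$. For $0\le r\le\ell$, let $\mathcal W_r$ be the class of random weights that are independent over unoriented edges, vanish on $F$, have mean $\E w^F$, and satisfy $\|v_e\|\le(1-\delta)^{-r}$. Note that $(1-\delta)^{-rL}\le2$. We claim that there is $\Gamma=\ell^{O(1)}$ such that
\begin{equation}\label{eq:claim}
\|\phi(B_v)^k\|_p\le\Gamma^{30k^{2/3}}\qquad(v\in\mathcal W_r,\ k+r\le\ell,\ p\ge1,\ pk\le\ell).
\end{equation}

The case $k=0$ is trivial. For $k\ge1$, put $\Phi=\phi(B_v)$ and $a=\lfloor k/3\rfloor$. Telescoping only the middle part of the product gives
\begin{equation}\label{eq:middle}
\Phi^k=\Phi^a\bar\Phi^{k-2a}\Phi^a+\sum_{j<k-2a}\Phi^a\bar\Phi^j(\Phi-\bar\Phi)\Phi^{k-a-j-1}.
\end{equation}
The first term has $\|\cdot\|_p$-norm at most $3L^2\|\Phi^a\|_{2p}^2$. After telescoping $\Phi-\bar\Phi$, the sum becomes a combination, with bounded coefficients, of $O(\ell)$ terms
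\[
Z=\Phi^a\bar\Phi^j\bar B^i(B_v-\bar B)B_v^{i'}\Phi^{a'},\qquad i+i'<\deg\phi,\quad a'\le2k/3.
\]
Each has total degree at most $L$.

We decouple the centered factor by the standard device of a random subset. Let $\xi_e$ be Bernoulli$(\delta)$ variables on unoriented edges, independent of each other and of $v$, and put
\[
v'_e=\frac{1-\xi_e}{1-\delta}\,v_e,\qquad v''_e=\frac{\xi_e}\delta(v_e-\E v_e),
\]
\[
Y=\phi(B_{v'})^a\bar\Phi^j\bar B^i,\qquad Y'=\mathcal NB_{v'}^{i'}\phi(B_{v'})^{a'}.
\]
Then $v'\in\mathcal W_{r+1}$. Every contributing path in \eqref{eq:paths} uses distinct edges, so
\[
Z=\E_\xi[YD_{v''}Y'],\qquad YD_{v''}Y'=\sum_eZ_e,\qquad Z_e=(Y\jmath_e)\,v''_e\,(\jmath_e^*Y').
\]
Condition on $\xi$ and on those $v_e$ with $\xi_e=0$. Then $Y$ and $Y'$ are fixed, while the $v''_e$ are centered and independent over unoriented edges. By \eqref{eq:cauchy} and \eqref{eq:rows}, both $\|Y\jmath_e\|$ and $\|\jmath_e^*Y'\|$ are $O(L^2)$. Also $\|v''_e\|\le6L^2$. Since $\sum_e\jmath_e\jmath_e^*=I$,
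\[
\sum_eZ_eZ_e^*\le CL^8\,YY^*,\qquad\sum_eZ_e^*Z_e\le CL^8\,Y'^*Y'.
\]
Split the sum into two parts, each containing one orientation of every edge, and apply Lemma \ref{lem:NCK} conditionally to each part. Here $p+\log D=O(\ell^2)$. Jensen's inequality and the bound on $\bar\Phi^j$ then give
\[
\|Z\|_p\le\ell^{O(1)}\bigl(\|\phi(B_{v'})^a\|_p+\|\phi(B_{v'})^{a'}\|_p\bigr).
\]

The induction hypothesis applies with $(k,r,p)$ replaced by $(a,r,2p)$, $(a,r+1,p)$ and $(a',r+1,p)$. The polynomial factors above do not depend on $k$, $r$ or $p$, so a single $\Gamma=\ell^{O(1)}$ bounds their total in \eqref{eq:middle}. Thus
\[
\|\Phi^k\|_p\le\Gamma\max\bigl\{\Gamma^{60(k/3)^{2/3}},\Gamma^{30(2k/3)^{2/3}}\bigr\}\le\Gamma^{1+29k^{2/3}}\le\Gamma^{30k^{2/3}}.
\]
This proves \eqref{eq:claim}. Taking $v=w^F$, $k=\ell$, $r=0$ and $p=1$, and using \eqref{eq:delete}, gives \eqref{eq:goal}.

\emph{Step 5. Location of the eigenvalues.}
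For large $n$, some outcome has $\|\phi(B_w)^\ell\|<2^\ell$, so that $|\phi|<2$ on $\spec B_w$. Let $x$ be a nontrivial eigenvalue with $|x|>2\sqrt q+\varepsilon$. By (H1), it is an eigenvalue on functions with zero mean in each fiber. Write $x=z+q/z$ with $z$ real and $|z|>\sqrt q$. Then $|z|>\sqrt q+\varepsilon$, and $z\in\spec B_w$ by Lemma \ref{lem:ihara}. The third claim follows from \eqref{eq:phi}.
\end{proof}

\begin{theorem}\label{thm:two}
Under Assumption \ref{assm:main}, there are embedded $K$-regular Schreier graphs $G_N$ that converge uniformly to the graphexon and satisfy
\[
\lambda_2(O_N)\to\lambda_+,\qquad\lambda_{\min}(O_N)\to\min\{\lambda_-,-\rho_K\},\qquad\|O_N\|_{\mathcal L(\ell^2_0)}\to\|\G\|_{\mathcal L(L^2_0)}.
\]
If $\Sigma_0$ is an interval containing $-\rho_K$, the nontrivial spectrum of $O_N$ converges to $\Sigma_0$ in the Hausdorff distance.
\end{theorem}

\begin{proof}
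Apply Propositions \ref{prop:markov} and \ref{prop:lift} with $\varepsilon=1/N$. Split each $Q_i$ into $n$ cells of equal measure and assign them to the vertices $(y,i)$. The mesh and all distances in Definition \ref{def:conv} are then below $\varepsilon$.

A real number within $2\varepsilon$ of $\Omega$ lies in $[z_--2\varepsilon,z_++2\varepsilon]$. The map $z\mapsto z+q/z$ is increasing and $1$-Lipschitz on each of the real half-lines $|z|\ge\sqrt q$. Hence all nontrivial eigenvalues of $KO_N$ lie in $[K\hat\lambda_--2\varepsilon,K\lambda_++2\varepsilon]$. Lemma \ref{lem:lower} and the second claim of Proposition \ref{prop:lift} give the reverse bounds and the Hausdorff convergence. Finally, $\max\{\lambda_+,-\hat\lambda_-\}=\|\G\|_{\mathcal L(L^2_0)}$ because $\lambda_+\ge\rho_K$.
\end{proof}

The following corollary is the converse to the limit construction of \cite{ZC}. Its three conclusions are the expansion and regularity hypotheses made there.

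\begin{corollary}\label{cor:converse}
Suppose that $\|\G\|_{\mathcal L(L^2_0)}<1$. After finitely many terms are discarded, the graphs of Theorem \ref{thm:two} have the following properties.
\begin{enumerate}
\item $V_N=\Lambda/\Lambda_N$, and $\Lambda$ has Property $(\tau)$ with respect to $\{\Lambda_N\}$.
\item $\inf_N\lambda_{\min}(O_N)>-1$.
\item For some metric $d'$ inducing the topology of $X$, every map $\iota_N(v)\mapsto\iota_N(\sigma_{N,s}v)$ is $2$-Lipschitz.
\end{enumerate}
\end{corollary}

\begin{proof}
The norms $\|O_N\|_{\mathcal L(\ell^2_0)}$ are eventually bounded away from $1$. This gives transitivity and the second claim. Property $(\tau)$ follows from $\sum_s\|f\circ\sigma_{N,s}-f\|^2=2K\langle(I-O_N)f,f\rangle$.

For the third claim, take the open balls of radius $2\delta_N$ about the points $\iota_N(v)$, and remove from each ball the other centers. These sets cover $X$. A subordinate partition of unity $\{\varphi_v\}$ satisfies $\varphi_v(\iota_N(v))=1$. The operators
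\[
J_{N,s}f=\sum_vf(\iota_N(\sigma_{N,s}v))\,\varphi_v
\]
are contractions of $C(X)$ and converge strongly to $U_s$. Therefore the family $\mathcal J=\{J_{N,s}\}$ maps precompact sets to precompact sets. With $\mathcal F_0=\{d(\cdot,x):x\in X\}$, the set $\mathcal F=\bigcup_{k\ge0}2^{-k}\mathcal J^k\mathcal F_0$ is precompact, and hence equicontinuous. Thus
\[
d'(x,y)\triangleq\sup_{f\in\mathcal F}|f(x)-f(y)|\ge d(x,y)
\]
is a metric uniformly equivalent to $d$. The Lipschitz bound follows from $[J_{N,s}f](\iota_N(v))=f(\iota_N(\sigma_{N,s}v))$ and $\frac12J_{N,s}\mathcal F\subset\mathcal F$.
\end{proof}

\section{Exact Spectral Bounds and Limits of Ramanujan Graphs}\label{sec:exact}

When $\lambda_+=\rho_K$, Theorem \ref{thm:two} reaches the Ramanujan bound only asymptotically. To remove the error we use the interlacing theorem of Marcus, Spielman and Srivastava.

\begin{lemma}[{\cite[Thms.~3.3, 3.4 and Lemma 3.5]{MSS}}]\label{lem:MSS}
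Let $A_1,A_2$ be real symmetric matrices, and let $\Pi$ be a direct sum of independent uniform permutation matrices. Then $\E\det(y-A_1-\Pi A_2\Pi^\top)$ is real-rooted. With positive probability, the second largest eigenvalue of $A_1+\Pi A_2\Pi^\top$ is at most the second largest root of this polynomial.
\end{lemma}

It remains to control the expected characteristic polynomial under prescribed edge statistics. The main point of the next proof is the asymptotic formula \eqref{eq:ratio}, which holds uniformly up to the spectral edge $2\sqrt q$.

\begin{proposition}\label{prop:exact}
Let $T$ be a Markov model on $[M]$ with rational entries, and let $\sqrt q\le z_0<q$. Suppose that the polynomial $\det(z-B(T))/(z-q)$ has no zero in $[z_0,q]$. Then for infinitely many $n$ there is a Schreier graph on $[n]\times[M]$ with exactly $nT_s(i,j)$ oriented $s$-edges from $[n]\times\{i\}$ to $[n]\times\{j\}$, whose second largest adjacency eigenvalue is less than $x_0\triangleq z_0+q/z_0$.
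\end{proposition}

\begin{proof}
\emph{Step 1. The random graph.}
A \emph{class} is a tuple $a=(s,i,j,\pm)$ with $T_s(i,j)>0$. Put $p_a=T_s(i,j)/2$ and $\bar a=(\bar s,j,i,\mp)\ne a$. Let $V=[n]\times[M]$. Give each half-edge $(v,s)$ with $v\in[n]\times\{i\}$ a class of the form $(s,i,\cdot,\cdot)$. Do this so that, for $v$ uniform in $[n]\times\{i\}$, the $K$ classes at $v$ are independent and $a$ has probability $p_a$. By rationality, this is possible whenever $n$ is a multiple of a fixed integer.

Class $a$ then has $np_a$ elements. Match it to class $\bar a$ by a uniform bijection, independently over the pairs $\{a,\bar a\}$. The result is a fixed-point-free involution $\tau$ of $V\times S$. It defines a Schreier graph $G$ with the required edge counts. Let $A$ be its adjacency matrix.

\emph{Step 2. Cancellation of long cycles.}
For a multigraph $G'$, let $\mu(G')=\sum_j(-1)^jm_jx^{|V(G')|-2j}$, where $m_j$ counts matchings with $j$ non-loop edges. A \emph{closed configuration} is a family of vertex-disjoint directed cycles of $G$. Oriented loops and cycles formed by two parallel edges are allowed, but traversing one edge in both directions is not. An \emph{open configuration} also contains one directed path, possibly a single vertex, disjoint from the cycles. Let $W$ denote the vertex set of a configuration and $c$ its number of cycles. Then
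\begin{equation}\label{eq:expand}
\det(x-A)=\sum_{\rm closed}(-1)^c\mu(G-W),\qquad
\frac{\det(x-A)}{x-K}=\frac1{|V|}\sum_{\rm open}(-1)^c\mu(G-W).
\end{equation}
The first identity is the permutation expansion. The second is the same expansion of $|V|^{-1}\mathbf 1^\top\operatorname{adj}(x-A)\mathbf 1$.

Let $\mathcal C$ be the set of outgoing half-edges of a configuration, so that $\mathcal C\cap\tau\mathcal C=\emptyset$. If two elements of $\mathcal C$ have the same class, take the first such pair in a fixed order and exchange their $\tau$-partners. This preserves $\mathcal C$, $\tau\mathcal C$, $W$ and $G-W$. It composes the induced permutation of $W$ with a transposition, where in the open case the path is first closed by a fixed auxiliary arrow. Hence it changes $c$ by one, and it is a sign-reversing involution on pairs consisting of $\tau$ and a configuration.

After taking expectations in \eqref{eq:expand}, only configurations in which $\mathcal C$ meets each class at most once remain. Their size is bounded independently of $n$.

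\emph{Step 3. Ratios of matching polynomials.}
For $x\in[2\sqrt q,K]$, define $u\in[1/q,1/\sqrt q]$ by $x=1/u+qu$. Let $G'$ have maximum degree at most $K$, and put $R(G',v)=\mu(G'-v)/\mu(G')$. The recursion of Heilmann and Lieb \cite{HL} reads
\[
R(G',v)^{-1}=x-\sum_{\text{edges }vv',\ v'\ne v}R(G'-v,v').
\]
By induction, $\mu(G')>0$ and $0<R(G',v)\le u/(1-u^2)<2$, with $R(G',v)\le u$ whenever $\deg v\le q$. Adding a non-loop edge $vv'$ within the degree bound multiplies $\mu$ by
\begin{equation}\label{eq:edge}
1-R(G',v)R(G'-v,v')\in[\tfrac12,1].
\end{equation}
The iterates $u_0=0$, $u_{k+1}=1/(x-qu_k)$ increase to $u$, uniformly in $x$ by Dini's theorem. Suppose that the radius-$k$ neighborhood of $v$ is a complete $q$-ary tree or a ball in the $K$-regular tree. The recursion then shows that $R(G',v)$ tends to $u$ or to $u/(1-u^2)$, respectively, uniformly as $k\to\infty$.

Fix a set $W$ of bounded size. Let $\mathcal E$ be the event that $\tau$ contains $f$ prescribed disjoint admissible pairs of half-edges at $W$. We claim that, uniformly in $x$ and in these choices,
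\begin{equation}\label{eq:local}
\frac{\E[\mu(G-W)\mid\mathcal E]}{\E\mu(G)}\longrightarrow\Bigl(\frac u{1-u^2}\Bigr)^{|W|}(1-u^2)^f .
\end{equation}
Force the pairs one at a time: to pair $e$ with $e'$, also pair their former partners with each other. The resulting graph $G^{\mathcal E}$ has the conditional law given $\mathcal E$. By \eqref{eq:edge}, $\mu(G^{\mathcal E})\le4^f\mu(G)$. Let $\mathbb P_x$ be the law of $G$ reweighted by $\mu(G)/\E\mu(G)$. It follows that any $f'$ prescribed pairs, with $f'$ bounded, occur with $\mathbb P_x$-probability $O(n^{-f'})$. Moreover, the left side of \eqref{eq:local} is the $\mathbb P_x$-expectation of $\mu(G^{\mathcal E}-W)/\mu(G)$, which is at most $4^f2^{|W|}$.

For fixed $k$, consider the event that the vertices within distance $k$ of $W$ induce a forest with one vertex of $W$ in each component. If it fails, $G$ has a subgraph with $O(k)$ edges and with more edges than vertices outside $W$. A union bound shows that this has $\mathbb P_x$-probability $O(1/n)$.

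On the forest event, $G^{\mathcal E}-W$ arises from $G$ by deleting $W$ and then adding $f$ edges between the roots of $2f$ disjoint $q$-ary trees of depth $k-1$. Up to errors that vanish as $k\to\infty$, each deletion contributes the factor $u/(1-u^2)$ and each addition contributes $1-u^2$. Letting $n\to\infty$ and then $k\to\infty$ proves \eqref{eq:local}.

\emph{Step 4. The expected characteristic polynomial.}
For $a=(s,i,j,\pm)$, write $a\to b$ if $b=(t,j,\cdot,\cdot)$ with $t\ne\bar s$. Group the configurations that survive Step 2 by their sequences of classes. There are finitely many such patterns. They have no symmetries, since their classes are distinct.

A vertex entered by class $a$ and left by class $b$ can be chosen in $np_ap_b\mathbb I_{\{a\to b\}}$ ways. The prescribed edges are all present with probability $(1+O(1/n))\prod_a(np_a)^{-1}$. Thus an admissible closed pattern has $\prod_ap_a+o(1)$ realizations in expectation, and an admissible open pattern has a constant multiple of $n+o(n)$.

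For a closed pattern we have $|W|=f$, so the limit in \eqref{eq:local} is $u^f$. The sum over closed patterns is then the permutation expansion of $\det(I-u\mathsf B)$, where $\mathsf B_{ab}=p_b\mathbb I_{\{a\to b\}}$. Define
\[
[\mathsf X\varphi]_s(i)=\sum_{a=(s,i,\cdot,\cdot)}p_a\varphi(a),\qquad[\mathsf Yg](s,i,j,\pm)=\sum_{t\ne\bar s}g_t(j).
\]
Then $\mathsf B=\mathsf{YX}$ and $B(T)=\mathsf{XY}$. Consequently, uniformly on $[2\sqrt q,K]$,
\begin{equation}\label{eq:ratio}
\frac{\E\det(x-A)}{\E\mu(G)}\longrightarrow\det(I-uB(T)).
\end{equation}
The open expansion shows that the same ratio, divided by $x-K$, converges uniformly to a continuous function $\Psi$. Put $z=1/u$, so that $x-K=(1-u)(z-q)$. By \eqref{eq:ratio} and continuity,
\[
\Psi(x)=\frac{u^{KM}}{1-u}\cdot\frac{\det(z-B(T))}{z-q}.
\]
By hypothesis, $\Psi$ does not vanish on $[x_0,K]$. Also, $\det(x-A)>0$ for $x>K$. So, for large $n$, the only root of $\E\det(x-A)$ in $[x_0,\infty)$ is a simple root at $K$.

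\emph{Step 5. Interlacing.}
Let $\partial:\mathbb R^{V\times S}\to\mathbb R^V$ sum over labels, so that $\partial\partial^\top=K$ and $\partial\tau\partial^\top=A$. Using $(y-\tau)^{-1}=(y+\tau)/(y^2-1)$ gives
\[
\det(y-\partial^\top\partial-\tau)=(y^2-1)^{(K-2)|V|/2}\det(y^2-Ky-1-A).
\]
Let $y_0>K$ solve $y_0^2-Ky_0-1=x_0$. By Step 4, the expectation of this polynomial has exactly one root in $[y_0,\infty)$, counted with multiplicity. The matrix $\tau$ has the law of $\Pi\tau_0\Pi^\top$, where $\tau_0$ is a fixed outcome and $\Pi$ permutes each class uniformly and independently. Lemma \ref{lem:MSS} gives an outcome with at most one root in $[y_0,\infty)$. For this outcome, $A$ has at most one eigenvalue in $[x_0,\infty)$.
\end{proof}

Call the graphexon \emph{bipartite} if there is a continuous $\chi:X\to\{\pm1\}$ with $\chi\circ\sigma_s=-\chi$ for all $s$. A bipartite graphexon is \emph{Ramanujan} if $\lambda_+=\rho_K$. A bipartite graph is \emph{Ramanujan} if $\lambda_2(O_N)\le\rho_K$.

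\begin{theorem}\label{thm:exact}
Under Assumption \ref{assm:main}, suppose that $\lambda_+<1$. Then there are embedded $K$-regular Schreier graphs that converge in mean to the graphexon and satisfy
\[
\lambda_2(O_N)<\lambda_+\qquad\text{for every }N.
\]
They can be taken bipartite if the graphexon is bipartite.
\end{theorem}

\begin{proof}
Here $\sqrt q\le z_+<q$. Given $0<\varepsilon<1$, choose $t\in(1-\varepsilon/2,1)$ and $0<\varepsilon'\le\varepsilon$ with $t(z_++\varepsilon')<z_+$. Take $T$ from Proposition \ref{prop:markov} with accuracy $\varepsilon'$, and put
\[
T'_s=tT_s+(1-t)J,
\]
where all entries of $J$ equal $1/M$. On constant functions, $B(T')$ has the simple eigenvalue $q$, and its other eigenvalues lie in $\{\pm1\}$. On zero-mean functions it equals $tB(T^0)$. Hence all zeros of $\det(z-B(T'))/(z-q)$ have real part less than $z_+$.

In the bipartite case, also take $\varepsilon'$ smaller than the distance between the two sides. Then $\chi$ is constant on cells and each $T_s$ exchanges the sides. Let $J$ instead be the uniform transition to the opposite side. The span of $\chi$ contributes eigenvalues in $\{-q,\pm1\}$, and $J$ vanishes on the orthogonal complement of $\{\mathbf 1,\chi\}$. The same conclusion follows.

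This condition on the zeros is open among Markov models. Rational points are dense in the polytope of Markov models supported where $T'$ is positive. We may therefore replace $T'$ by a rational model that satisfies the condition and whose rows put mass less than $\varepsilon$ outside the support of $T$. Apply Proposition \ref{prop:exact} with $z_0=z_+$, and embed the graph as in Theorem \ref{thm:two}. Its normalized second eigenvalue is below $\lambda_+$, and the average distance in Definition \ref{def:conv} is at most $\varepsilon(1+\operatorname{diam}X)$. Let $\varepsilon\to0$.
\end{proof}

\begin{corollary}\label{cor:ram}
Let $\rho_K\le\theta<1$. A graphexon satisfying Assumption \ref{assm:main} is a limit in mean of $K$-regular Schreier graphs with $\lambda_2(O_N)\le\theta$ if and only if $\lambda_+\le\theta$. If it is bipartite, it is a limit of bipartite Ramanujan Schreier graphs if and only if it is Ramanujan.
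\end{corollary}

\begin{proof}
Necessity follows from Lemma \ref{lem:lower}, and sufficiency from Theorem \ref{thm:exact}.
\end{proof}

\begin{remark}\label{rem:torus}
On the flat torus, take the four maps $(x\pm2y,y)$ and $(x,y\pm2x)$. By \cite[Sec.~IV]{ZC}, $\Sigma_0=[-\sqrt3/2,\sqrt3/2]=[-\rho_4,\rho_4]$. Reducing these maps modulo $N\ge2$ gives disconnected graphs, and the Gabber--Galil--Margulis discretization has degree eight. By Theorem \ref{thm:two}, the same graphexon is a uniform limit of almost Ramanujan graphs of degree four, with convergence of the whole nontrivial spectrum.
\end{remark}

\section{Mean Field Games on the Approximating Networks}\label{sec:mfg}

\subsection{Network Model and Riccati Solution}

Let $\mathcal O$ denote either $\G$ or $O_N$. Each label $\alpha$, in $X$ or in $V_N$, carries an infinite population with mean state $m_t(\alpha)$. As in \cite[Sec.~V]{ZC}, a representative agent has dynamics and cost
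\[
dx_t^\alpha=(ax_t^\alpha+bu_t^\alpha+c[\mathcal Om_t](\alpha))\,dt+\sigma_0\,dW_t^\alpha,
\]
\[
J^\alpha=\frac12\E\int_0^\infty e^{-\gamma t}\bigl[q_0(x_t^\alpha-\eta[\mathcal Om_t](\alpha))^2+r(u_t^\alpha)^2\bigr]dt,
\]
where $b\ne0$ and $\gamma,q_0,r>0$. Put $k=b^2/r$, let $\Pi>0$ solve $(2a-\gamma)\Pi-k\Pi^2+q_0=0$, and set $a_c=a-k\Pi$ and $\psi=c\Pi-q_0\eta$. The consistency equations are
\[
\dot m_t=(a_c+c\mathcal O)m_t-k\zeta_t,\qquad-\dot\zeta_t=(a_c-\gamma)\zeta_t+\psi\mathcal Om_t .
\]
Define
\[
\Delta(\lambda)=(2a_c-\gamma+c\lambda)^2+4k\psi\lambda,\qquad\Acl(\lambda)=\tfrac12\bigl(\gamma+c\lambda-\sqrt{\Delta(\lambda)}\bigr).
\]
If $\Delta\ge0$ on $\spec\mathcal O$, the \emph{Riccati solution} selected in \cite{ZC} is
\[
m_t=e^{t\Acl(\mathcal O)}m_0,\qquad k\zeta_t=(a_c+c\mathcal O-\Acl(\mathcal O))m_t .
\]
It gives a finite-cost equilibrium when $\Acl<\gamma/2$ on the spectrum. Let $\omega(\mathcal O)$ be the maximum of $\Acl$ over the spectrum of $\mathcal O$ on zero-mean functions. The Turing-type regime is $\Acl(1)<0<\omega(\mathcal O)$, with stable uncoupled dynamics.

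\subsection{Optimality of the Graphexon Thresholds}

The hypothesis $\lambda_-\le-\rho_K$ below holds whenever $\Sigma_0=[-\rho,\rho]$, by Lemma \ref{lem:lower}. This is the case analyzed in \cite{ZC}.

\begin{theorem}\label{thm:game}
Under Assumption \ref{assm:main}, suppose that $\lambda_-\le-\rho_K$, and let $G_N$ be the graphs of Theorem \ref{thm:two}. The following statements hold for all game parameters with $\Delta>0$ on $[\lambda_-,\lambda_+]\cup\{1\}$.
\begin{enumerate}
\item The Riccati solution on $G_N$ is defined for large $N$, and $\omega(O_N)\to\omega(\G)$.
\item Every convergent sequence $G'_N$ on which the Riccati solution is defined satisfies $\liminf_N\omega(O'_N)\ge\omega(\G)$.
\item Suppose that $\omega(\G)<0$ and $\Acl(1)<0$. Then there is $\beta>0$ such that, for each $m_0\in L^2$, the solutions on $G_N$ with $m_0^N=P_Nm_0$ satisfy $\|m_t^N\|\le e^{-\beta t}\|m_0\|$ for all large $N$, and
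\[
\sup_{t\ge0}\|E_Nm_t^N-m_t\|_{L^2}\to0 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The value $\Acl(\lambda)$ is the smaller root $y$ of
\[
(y-a_c-c\lambda)(y+a_c-\gamma)=k\psi\lambda ,
\]
an equation that is affine in $\lambda$. If $\Acl$ takes the same value $y$ at two points of $[\lambda_-,\lambda_+]$, then $y$ is a root for every $\lambda$. The two roots never meet on this interval, so $\Acl$ is then constant on it. In all cases $\Acl$ is monotone, as observed in \cite{ZC}, and its maximum over $[\lambda_-,\lambda_+]$ equals $\omega(\G)$.

By Theorem \ref{thm:two}, the nontrivial spectrum of $O_N$ eventually lies in any given neighborhood of this interval. Hence the Riccati solution is defined and $\limsup\omega(O_N)\le\omega(\G)$. Lemma \ref{lem:lower} gives the second claim, which completes the first.

For the third claim, choose $0<\beta<-\max\{\omega(\G),\Acl(1)\}$. The decay bound follows from the first claim and self-adjointness. Let $F\in C[-1,1]$ agree with $\Acl$ near $[\lambda_-,\lambda_+]\cup\{1\}$. For large $N$,
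\[
E_Nm_t^N=e^{tF(\G_N)}E_NP_Nm_0 .
\]
Strong convergence of $\G_N$ and polynomial approximation give convergence to $m_t$, uniformly on bounded time intervals. The decay bound controls all later times.
\end{proof}

\begin{remark}
The choice of approximating networks matters. Take the graphexon of Remark \ref{rem:torus} with the parameters $a=-1$, $b=r=1$, $q_0=2$, $\gamma=1/2$ and $\eta=0$ used in \cite{ZC}. Then $\Delta(\lambda)=(c\lambda)^2-5c\lambda+57/4>0$, and $\Acl(\lambda)$ has the sign of $c\lambda-7/3$. For
\[
-\frac{14}{3\sqrt3}<c<-\frac73,
\]
the graphexon game is stable, and so are the games on $G_N$ for large $N$. The bipartite double covers of $G_N$, embedded by halving each cell, converge uniformly to the same graphexon. They have the eigenvalue $-1$, so all of them are Turing unstable.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

Every graphexon satisfying Assumption \ref{assm:main} is a uniform limit of Schreier graphs of the same degree with asymptotically the same spectral gap. With convergence in mean, an upper edge $\lambda_+<1$ is never exceeded, and the bipartite graphexons that are limits of bipartite Ramanujan multigraphs are exactly the Ramanujan ones. Under the hypotheses of Theorem \ref{thm:game}, a single sequence of networks attains the stability exponent of the graphexon game for all admissible parameters, and no approximating sequence does better.

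The constructions give no rate of convergence. They also do not preserve interior gaps of $\Sigma_0$ or a lower edge above $-\rho_K$. These questions, and an exact two-sided form of Theorem \ref{thm:exact} for nonbipartite graphexons, are left for future work.

\end{document}
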